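\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,cite}
\newtheorem{prop}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Rad}{\hat{\mathcal{R}}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}

\begin{document}
\title{\LARGE Sharp Contraction Bounds on Mean Absolute Errors for Vector-to-Vector Regression: Top Layer Width Plus the Logarithm of the Output Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An analysis of deep neural network (DNN) based vector-to-vector regression by Qi et al.\ bounds the Rademacher complexity of the mean absolute error (MAE) by a complexity of the predictors in which all $q$ outputs share one random sign per sample. We show that this step needs an extra factor, and we determine the best factor up to absolute constants. For $N$ samples and a top hidden layer of $n\le q$ units, it is $\sqrt{\min\{N,\,n+\log q\}}$. Contraction of one output at a time gives the factor $q$. Our upper bound holds for every sample, every depth and activation, and arbitrary constraints on the weights. For the $L_p$ error with $1<p\le 2$, the term $\log q$ is replaced by $\min\{p/(p-1),\log q\}$, and for $p>2$ a power of $q$ is unavoidable even with one hidden unit. The factor is also optimal in the resulting bound on the MAE estimation error. The main tool is a multi-scale decomposition of prediction matrices, which we obtain by applying Stein's identity to a proximal denoiser.
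\end{abstract}

\section{Introduction}
\IEEEPARstart{R}{egression} with vector outputs arises whenever a whole signal, such as a speech spectrum or an image, has to be predicted. A DNN for this task computes
\begin{equation}
\label{eq:model}
f(x)=W h(x),\qquad h:\R^d\to\R^n,\quad W\in\R^{q\times n},
\end{equation}
where $h$ collects all layers up to the top hidden layer. The number $q$ of outputs may be far larger than the width $n$.

Qi, Du, Siniscalchi, Ma and Lee~\cite{qi} split the MAE of such a model into approximation, estimation and optimization errors. Their treatment of the estimation error starts from the inequality
\begin{equation}
\label{eq:qi}
\E\sup_{f\in\F}\sum_{i=1}^N\sigma_i\|f(x_i)-y_i\|_1\le \E\sup_{f\in\F}\sum_{i=1}^N(\sigma_i\mathbf 1)^{\top}f(x_i)
\end{equation}
for a family $\F$ of DNNs and independent random signs $\sigma_i$ \cite[Proposition 1]{qi}. The right side is linear in the predictor, is free of the labels, and uses only $N$ signs. However, the scalar contraction lemma from which Eq.~(\ref{eq:qi}) is derived does not cover vector arguments, and the inequality can fail when the constraints on $\F$ tie the outputs together. In this work, we find the order of the smallest factor that repairs it, as a function of $n$, $q$ and $N$.

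Section~\ref{sec:rel} relates our result to earlier contraction inequalities, and Section~\ref{sec:pre} collects definitions and tools. Section~\ref{sec:up} states the main theorem and proves its upper bound. Section~\ref{sec:low} gives matching examples and applies the bounds to the estimation error. Section~\ref{sec:con} concludes.

\section{Related Work and Contribution}
\label{sec:rel}
For scalar outputs, a $1$-Lipschitz loss does not increase Rademacher complexity~\cite{lt,mz}. Applying this fact to each output proves Eq.~(\ref{eq:qi}) with a factor $q$, provided that $\F$ is closed under changing the signs of outputs. Maurer~\cite{maurer} proved a vector contraction inequality with $Nq$ independent signs, which carries the factor $\sqrt{2q}$ for MAE. Foster and Rakhlin~\cite{fr} gave inequalities in terms of the worst-case complexities of the individual outputs. These results use only the Lipschitz constant of the loss, and their factors do not improve when the top hidden layer is narrow.

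The closest earlier result is also due to Maurer~\cite{maurer}. He considered contraction against $\E\sup_f\|\sum_i\sigma_if(x_i)\|$ and showed that no universal constant exists in Hilbert space. Our first example in Section~\ref{sec:low} is his example written in a Hadamard basis.

Our contribution is the exact order of the constant for MAE and for all $L_p$ errors with $p\le2$, with no logarithmic gap. The width and the output dimension enter additively, and the latter only through its logarithm. No argument based on the Lipschitz constant alone can give this (Remark~2).

We borrow several ideas. The Bernoulli theorem is due to Bednorz and Lata{\l}a~\cite{bl}. Its multi-scale form in Lemma~\ref{lem:desc} is not new in substance: it follows the rate-distortion view of Liu~\cite{liu} and the estimation argument of Zadik~\cite{zadik}, and a version with capped errors is developed in~\cite{lz}. Chaining with mutual information appears in~\cite{aav}. We also use the change of basis of Lewis~\cite{lewis}, Stein's identity~\cite{stein}, the classical embedding of $L_p$ in $L_1$ by stable variables, and a truncation of Gaussians familiar from proofs of Grothendieck's inequality. The new steps are Lemma~\ref{lem:sub} and Theorem~\ref{thm:core}, together with the reduction in Section~\ref{sec:agg} that separates $n$ from $q$.

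\section{Preliminaries}
\label{sec:pre}
\subsection{Notations}
\begin{itemize}
\item $|\cdot|$: The Euclidean norm of a vector, the Frobenius norm of a matrix or tensor, or the size of a set.
\item $e_j$: The $j$-th standard basis vector.
\item $z1_J$: The vector $z$ with its entries outside $J\subset[N]=\{1,\dots,N\}$ set to zero.
\item $p^*=p/(p-1)$, with $1^*=\infty$.
\item $\sigma,\xi$: Rademacher vectors, that is, uniform elements of $\{\pm1\}^N$.
\item $g,u$: Standard Gaussian vectors, drawn independently of everything introduced before them.
\item $I(\cdot\,;\cdot)$, $\KL(\cdot\|\cdot)$: Mutual information and relative entropy, with natural logarithms.
\item $c,C$: Positive absolute constants, which may change from line to line.
\end{itemize}

\subsection{Probability and Geometry}
\begin{itemize}
\item Contraction with offsets~\cite{mz}: For a bounded $B\subset\R^N$, a bounded $\chi:B\to\R$ and $1$-Lipschitz $\phi_i:\R\to\R$,
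\begin{equation}
\label{eq:offset}
\E\sup_{z\in B}\Big[\sum_i\sigma_i\phi_i(z_i)-\chi(z)\Big]\le\E\sup_{z\in B}\big[\ip{\sigma}{z}-\chi(z)\big].
\end{equation}
\item Convex concentration~\cite[Theorem 6.10 and its proof]{blm}: If $F$ is convex and $L$-Lipschitz on $\R^N$, then $\log\E e^{\lambda(F(\sigma)-\E F(\sigma))}\le2\lambda^2L^2$ for $\lambda>0$.
\item Khintchine's inequality~\cite{lt}: $|z|\le2\E|\ip{\sigma}{z}|$.
\item Bernoulli theorem~\cite{bl}: If $K\subset\R^N$ and $b=\E\sup_{z\in K}\ip{\sigma}{z}<\infty$, then $K\subset K_1+K_2$ for sets with $\sup_{z\in K_1}\|z\|_1\le Cb$ and $\E\sup_{z\in K_2}\ip{g}{z}\le Cb$.
\item Lewis' theorem~\cite{lewis}: Every $n$-dimensional space of integrable random variables has a basis $\psi=(\psi_1,\dots,\psi_n)^\top$ with $\E[\psi\psi^\top/|\psi|]=I_n$, where $0/0=0$.
\item Kantorovich duality~\cite{villani}: For a random vector $X$ in a compact $B\subset\R^N$, the supremum of $\E\ip{\xi}{X}$ over all couplings of $X$ with a Rademacher vector $\xi$ equals
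\begin{equation}
\label{eq:kant}
\inf_{\chi\text{ continuous}}\Big\{\E\chi(X)+\E\sup_{z\in B}\big[\ip{\sigma}{z}-\chi(z)\big]\Big\}.
\end{equation}
\end{itemize}

\subsection{Information Inequalities}
Besides the chain rule and data processing, we use the following facts.
\begin{itemize}
\item Donsker--Varadhan inequality: $\E_QF\le\KL(Q\|\pi)+\log\E_\pi e^F$.
\item Reference laws: $I(X;Y\mid\Omega)\le\E\,\KL(\mathrm{law}(Y\mid X,\Omega)\|\pi_\Omega)$ for any laws $\pi_\Omega$ that depend only on $\Omega$. Equality holds for $\pi_\Omega=\mathrm{law}(Y\mid\Omega)$.
\item I-MMSE formula~\cite{gsv}: For a bounded random vector $X$, let $e(r)=\E|X-\E[X\mid rX+g]|^2$. Then $e$ is non-increasing and $I(X;rX+g)=\int_0^rt\,e(t)\,dt$.
\end{itemize}

\subsection{Empirical Rademacher Complexity}
\begin{definition}
For a sample $S=\{(x_i,y_i)\}_{i\in[N]}$ and a family $\F$ of functions $\R^d\to\R^q$, the complexities of the $L_p$ loss and of the predictors are
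\begin{equation}
\Rad_S(\mathbb L_p)=\frac1N\E\sup_{f\in\F}\sum_i\sigma_i\|f(x_i)-y_i\|_p,\qquad
\Rad_{S,p}(\F)=\frac1N\E\sup_{f\in\F}\Big\|\sum_i\sigma_if(x_i)\Big\|_p .
\end{equation}
\end{definition}
If $\F$ is closed under changing the signs of outputs, then $N\Rad_{S,1}(\F)$ is exactly the right side of Eq.~(\ref{eq:qi}). Some such convention is needed, since that right side vanishes for every family of functions of the form $(f_1,-f_1)$.

\begin{definition}
A family $\F$ has top width $n$ if every $f\in\F$ has the form of Eq.~(\ref{eq:model}). Both $W$ and $h$ may vary with $f$, and $h$ is an arbitrary function. The contraction constant $\mathcal C_p(n,q,N)$ is the least number such that
\begin{equation*}
\Rad_S(\mathbb L_p)\le\mathcal C_p(n,q,N)\,\Rad_{S,p}(\F)
\end{equation*}
for all $d$, all families of top width $n$, and all samples of size $N$.
\end{definition}
A bias in the output layer increases the top width by at most one.

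\section{Upper Bounding the Contraction Constant}
\label{sec:up}
This section states the main theorem and proves its upper bound. We factor the prediction matrices, decompose their left factors over a sequence of scales, and then account for the right factors.

\begin{theorem}
\label{thm:main}
For all $n,q,N\ge1$ and $1\le p\le2$,
\begin{equation}
\label{eq:main}
c\sqrt{\Gamma}\le\mathcal C_p(n,q,N)\le C\sqrt{\Gamma},\qquad
\Gamma=\min\big\{N,\ \min\{n,q\}+\min\{p^*,\log q\}\big\}.
\end{equation}
For $2<p\le\infty$, we have $\mathcal C_p(1,q,q)\ge q^{1/2-1/p}$. The lower bounds hold for families of ReLU networks with one hidden layer that are closed under changing the signs of outputs.
\end{theorem}

\subsection{Factorization of the Prediction Matrices}
Fix $1\le p\le 2$. We first write the $L_p$ norm as an average of absolute values. Let $\Phi(t)=(1+t)\log(1+t)$. Lemmas~\ref{lem:rep}--\ref{lem:desc} are proved in the Appendix.

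\begin{lemma}
\label{lem:rep}
There are a random vector $s\in\R^q$, with law $\mathsf P$, and a number $1\le\kappa\le C(1+\min\{p^*,\log q\})$ such that $\E|\ip{s}{y}|=\|y\|_p$ for all $y$, and $\E\Phi(|As|)\le\kappa$ for every matrix $A$ with $\E|As|\le1$.
\end{lemma}
For MAE, $s$ is $q$ times a uniformly chosen basis vector.

The prediction matrix of $f$ is the $N\times q$ matrix $T$ with rows $T_i=f(x_i)^\top$. Its rank is at most $\min\{n,q\}$, and this is all that we use, so we assume $n\le q$. By keeping one near-maximizer for each of the $2^N$ sign vectors, we may assume that the set $\mathcal T$ of prediction matrices is finite. Put
\begin{equation*}
K=\{Tz:T\in\mathcal T,\ \|z\|_{p^*}\le1\},\qquad b=\E\sup_{z\in K}\ip{\sigma}{z}=N\Rad_{S,p}(\F).
\end{equation*}
If $b=0$, every $T$ is zero and there is nothing to prove. We assume $b>0$.

For each $T$, choose an $n$-dimensional space of linear functions of $s$ that contains the entries of $Ts$. Lewis' theorem gives a factorization
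\begin{equation}
\label{eq:lewis}
T=U\Psi,\qquad U\in\R^{N\times n},\qquad \psi=\Psi s,\qquad \E_s\frac{\psi\psi^\top}{|\psi|}=I_n,\qquad \E_s|\psi|=n.
\end{equation}
Here $U$ and $\Psi$ are functions of $T$. Since $|U\psi|\le|U||\psi|$, Khintchine's inequality yields
\begin{equation}
\label{eq:size}
|U|\le\E_s|Ts|\le2\,\E_\sigma\|T^\top\sigma\|_p\le2b,
\end{equation}
where the first step follows from $|U|^2=\E_s[|U\psi|^2/|\psi|]\le|U|\,\E_s|Ts|$.

The next lemma shows that a Gaussian combination of the columns of $U$ is close to a constant multiple of $K$.

\begin{lemma}
\label{lem:clip}
For every $\zeta>0$ there is $\ell<\infty$, depending only on $\zeta$, with the following property. For each $T$ there is a function $\bar u=\bar u(T,u)$ of the Gaussian vector $u\in\R^n$ such that $U\bar u\in\ell K$ and $\E_u(u-\bar u)(u-\bar u)^\top\preceq\zeta I_n$.
\end{lemma}

Elements of $\ell K$ can be described at every scale with little information, apart from a few outlying entries.

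\begin{lemma}
\label{lem:desc}
Let $X$ be a random vector in $\ell K$, and let $\theta_j>0$ satisfy $\theta_{j+1}\le\theta_j/2$ for $j\ge0$. There are random vectors $X_j$, generated from $X$ by Markov kernels, such that
\begin{equation}
\label{eq:hj}
h_j=I(X;X_j)+\E\sum_{i=1}^N\min\Big\{\frac{(X-X_j)_i^2}{\theta_j^2},1\Big\}
\quad\text{satisfies}\quad\sum_{j\ge0}\theta_jh_j\le C\ell b.
\end{equation}
\end{lemma}

\subsection{Locating the Columns from Gaussian Combinations}
From now on, $T$ is a random element of $\mathcal T$. An \emph{observation} is a random element $\Omega$ generated from $T$ by a Markov kernel, and a \emph{refinement} of $\Omega$ is an observation that includes $\Omega$. We show that if a Gaussian combination of the columns of a matrix has a short description, then little information suffices to find a small subspace that nearly contains the columns.

\begin{lemma}
\label{lem:sub}
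Let $R\in\R^{N\times n}$ be a function of $(T,\Omega)$ with $\E|R|^2\le\Delta^2$, where $\Delta>0$, and let $Z=Ru$. Suppose that, for an integer $k\ge1$ and some $h>0$, a random vector $\hat Z$ satisfies
\begin{equation*}
I(Z;\hat Z\mid\Omega)\le h,\qquad \E|Z-\hat Z|^2\le2^{-10}4^{-k}\Delta^2.
\end{equation*}
Then there are a refinement $\Omega'$ and an orthogonal projection $\Pi$ determined by $\Omega'$ such that
\begin{equation*}
I(T;\Omega'\mid\Omega)+\E\rank\Pi\le2^{21}kh,\qquad \E|R-\Pi R|^2\le4^{-k}\Delta^2.
\end{equation*}
\end{lemma}

\begin{proof}
Let $\eta=2^{-5}$. We first prove the case $k=1$ under the weaker assumption $\E|Z-\hat Z|^2\le\eta^2\Delta^2$. Note that $\E|Z|^2\le\Delta^2$ and $\E|\hat Z|^2\le2\Delta^2$.

\emph{Step 1: A denoiser.} Set $\alpha=\eta^2$, $\beta=\alpha\Delta^2/h$ and $\tau^2=\alpha\beta/2$. With $\pi_\Omega=\mathrm{law}(\hat Z\mid\Omega)$, define
\begin{equation*}
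\Lambda(y)=\beta\log\int\exp\Big(\frac{\ip{z}{y}-\alpha|z|^2}{\beta}\Big)\pi_\Omega(dz).
\end{equation*}
This function is smooth and convex, and
\begin{equation}
\label{eq:growth}
\ip{\E[\hat Z\mid\Omega]}{y}-\alpha\E[|\hat Z|^2\mid\Omega]\le\Lambda(y)\le|y|^2/(4\alpha).
\end{equation}
Let $P(y)$ minimize $\frac12|y-P|^2+\Lambda(P)$, and put $m(y)=y-P(y)=\nabla\Lambda(P(y))$. The Jacobian of $m$ is
\begin{equation*}
A(y)=I_N-\big(I_N+\nabla^2\Lambda(P(y))\big)^{-1},
\end{equation*}
which is symmetric with eigenvalues in $[0,1]$. These maps depend only on $\Omega$. Comparing $P(0)$ with the candidate $0$ and using Eq.~(\ref{eq:growth}) gives $|P(0)|^2\le C\E[|\hat Z|^2\mid\Omega]$. As $P$ and $m$ are $1$-Lipschitz, all expectations below are finite. We evaluate $P$, $m$ and $A$ at $Y=Z+\tau g$.

\emph{Step 2: Its error and divergence.} Since $2\tau^2/\beta=\alpha$, Jensen's inequality gives $\E\Lambda(2\tau g)\le0$. Given $(Z,\Omega,g)$, apply the Donsker--Varadhan inequality to $\mathrm{law}(\hat Z\mid Z,\Omega)$ and $\pi_\Omega$. After averaging,
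\begin{equation*}
\E\Lambda(P)\ge\E\ip{\hat Z}{P}-\alpha\E|\hat Z|^2-\beta h\ge\E\ip{\hat Z}{Z-m}-3\eta^2\Delta^2,
\end{equation*}
where we used $P=Z-m+\tau g$ and $\E\ip{\hat Z}{g}=0$. By convexity,
\begin{equation*}
\Lambda(2\tau g)\ge\Lambda(P)+\ip{m}{2\tau g-P}=\Lambda(P)+\tau\ip{m}{g}-\ip{m}{Z-m}.
\end{equation*}
Gaussian integration by parts gives $\E\ip{m}{g}=\tau\E\tr A$. Together these facts imply
\begin{equation*}
\tau^2\E\tr A+\E\ip{\hat Z-m}{Z-m}\le3\eta^2\Delta^2.
\end{equation*}
Because $\ip{\hat Z-m}{Z-m}\ge\frac12|Z-m|^2-\frac12|Z-\hat Z|^2$, we obtain
\begin{equation}
\label{eq:denoise}
\E|Z-m|^2\le7\eta^2\Delta^2,\qquad\E\tr A\le7h/\eta^2.
\end{equation}

\emph{Step 3: The subspace.} Now integrate by parts in $u$, with $(T,\Omega,g)$ fixed:
\begin{equation*}
\E\tr\big(R^\top(I_N-A)R\big)=\E\ip{Ru}{Ru-m(Ru+\tau g)}\le\sqrt7\,\eta\Delta^2.
\end{equation*}
Let $\Omega'=(\Omega,Y)$, and let $\Pi$ project onto the eigenvectors of $A$ with eigenvalue at least $1/2$. Then $I_N-\Pi\preceq2(I_N-A)$, so $\E|R-\Pi R|^2\le2\sqrt7\eta\Delta^2\le\Delta^2/4$. By Eq.~(\ref{eq:denoise}), $\E\rank\Pi\le14h/\eta^2$. The reference law $\mathcal N(0,\tau^2I_N)$ gives $I(T;Y\mid\Omega)\le\Delta^2/(2\tau^2)=h/\eta^4$. The sum of the last two bounds is at most $2^{21}h$.

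\emph{Step 4: Iteration.} Start from $\Omega^{(0)}=\Omega$ and $\Pi^{(0)}=0$. Suppose that $l<k$ and that $R^{(l)}=(I_N-\Pi^{(l)})R$ satisfies $\E|R^{(l)}|^2\le4^{-l}\Delta^2$. Draw a fresh $u$, put $Z=Ru$, and draw $\hat Z$ from the original kernel $\mathrm{law}(\hat Z\mid Z,\Omega)$. The reference law $\pi_\Omega$ shows that $I(Z;\hat Z\mid\Omega^{(l)})\le h$. Hence Steps 1--3 apply to $R^{(l)}$, $\Omega^{(l)}$ and $(I_N-\Pi^{(l)})\hat Z$, with $2^{-l}\Delta$ in place of $\Delta$. They give $\Omega^{(l+1)}$ and a new projection. Let $\Pi^{(l+1)}$ project onto the sum of its range and the range of $\Pi^{(l)}$. Then $\E|R^{(l+1)}|^2\le4^{-l-1}\Delta^2$, and the information and rank bounds add over the $k$ rounds.
\end{proof}

\subsection{An Upper Bound for the Left Factor}
The following bound has no dependence on any dimension.

\begin{theorem}
\label{thm:core}
Let $T\in\mathcal T$, $v\in\R^n$ and a Rademacher vector $\xi$ have any joint law such that $\E[vv^\top\mid T]\preceq I_n$. Then $\E\ip{\xi}{Uv}\le Cb$.
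\end{theorem}

\begin{proof}
Set $\rho=2^{-40}$, $\zeta=2^{-93}$ and $\theta_j=2b\rho^j$. Take $\ell$ and $\bar u$ from Lemma~\ref{lem:clip}, so that $\ell$ is an absolute constant. Apply Lemma~\ref{lem:desc} to $X=U\bar u$. Define
\begin{equation*}
H_0=1,\qquad H_j^*=H_j+\frac{h_j+1}{\zeta^2},\qquad H_{j+1}=2^{39}H_j^*.
\end{equation*}
Then $\theta_{j+1}H_{j+1}=\frac12\theta_jH_j+\theta_j(h_j+1)/(2\zeta^2)$, and Eq.~(\ref{eq:hj}) gives
\begin{equation}
\label{eq:sum}
\sum_{j\ge0}\theta_jH_j\le Cb.
\end{equation}

We construct successive refinements $\Omega_j$, increasing subspaces $V_j\subset\R^N$ determined by $\Omega_j$, increasing sets $B_j\subset[N]$, and decompositions
\begin{equation}
\label{eq:decomp}
U=\sum_{l=1}^j(M_l+O_l)+R_j.
\end{equation}
The objects $B_j,M_j,O_j,R_j$ are functions of $(T,\Omega_j)$, with these properties:
\begin{itemize}
\item[(a)] The columns of $M_j$ lie in $V_j$, and the rows of $O_j$ vanish outside $B_j$.
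\item[(b)] The rows of $R_j$ vanish on $B_j$, and all have norm at most $\theta_j$.
\item[(c)] Each of $I(T;\Omega_j)$, $\E\dim V_j$ and $\E|B_j|$ is at most $H_j$.
\item[(d)] Each of $\E|R_j|^2$, $\E|O_j|^2$ and $\rho^2\E|M_j|^2$ is at most $\theta_j^2H_j$.
\end{itemize}
For $j=0$, take $\Omega_0$ trivial, $V_0=\{0\}$, $B_0=\emptyset$, $M_0=O_0=0$ and $R_0=U$, and use Eq.~(\ref{eq:size}). Given stage $j$, write $\theta=\theta_j$, $H=H_j^*$ and $\Delta^2=\theta^2H$. Note that $h_j\le\zeta^2H$.

\emph{Step 1: Describing $R_ju$.} Draw a fresh $u$, put $Z=R_ju$ and $X=U\bar u$, and draw $X_j$ from $X$. Let
\begin{equation*}
G=\{i:|(X-X_j)_i|>\theta\},\qquad B=B_j\cup G,\qquad V=V_j+\mathrm{span}(X_j).
\end{equation*}
Then $\E|G|\le h_j$, $\E|B|\le H$ and $\E\dim V\le H$. The vector $z=X_j-\sum_{l\le j}M_l\bar u$ belongs to $V$. By Eq.~(\ref{eq:decomp}), the identity $Z-z=R_j(u-\bar u)+(X-X_j)$ holds outside $B_j$. Hence
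\begin{equation}
\label{eq:clean}
\E|(Z-z)1_{B^c}|^2\le2\zeta\E|R_j|^2+2\theta^2h_j\le(2\zeta+2\zeta^2)\Delta^2.
\end{equation}
We also have $Z_i^21_{\{i\in G\}}\le\zeta Z_i^4/\theta^2+\theta^21_{\{i\in G\}}/(4\zeta)$, and (b) gives $\sum_i\E Z_i^4\le3\theta^2\E|R_j|^2$. Thus
\begin{equation}
\label{eq:outl}
\E|Z1_G|^2\le\tfrac{13}{4}\zeta\Delta^2.
\end{equation}

Revealing $B$ could cost $\log N$ per element, so we reveal a random subset of its complement instead. Form $J\subset B^c$ by keeping each element of $B^c$ independently with probability $1-\zeta$. Let $P_J$ project onto $\{y1_J:y\in V\}$, and put
\begin{equation*}
\hat Z=P_J(Z+\sqrt\zeta\,\theta g).
\end{equation*}
We have $|Z-P_JZ|^2\le|Z1_{J^c}|^2+|(Z-z)1_J|^2$, and $Z$ vanishes on $B_j$. Eqs.~(\ref{eq:clean}) and~(\ref{eq:outl}) give
\begin{equation*}
\begin{split}
\E|Z-\hat Z|^2&\le\E|Z1_G|^2+\zeta\E|Z|^2+\E|(Z-z)1_{B^c}|^2+\zeta\theta^2\E\dim V\\
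&\le8\zeta\Delta^2=2^{-10}4^{-40}\Delta^2.
\end{split}
\end{equation*}

To bound the information, use the following reference law for $(J,\hat Z)$ given $(\Omega_j,X_j)$. Every element of $[N]$ belongs to $J$ independently with probability $1-\zeta$, and then $\hat Z\sim\mathcal N(0,\theta^2P_J)$. Given $(T,u,\Omega_j,X_j)$, the relative entropy of $J$ is $|B|\log(1/\zeta)$. That of $\hat Z$, given also $J$, is at most $\frac12\dim V\log(1/\zeta)+|Z|^2/(2\theta^2)$. Moreover, $I(T,u;X_j\mid\Omega_j)\le I(X;X_j)\le h_j$. Since $\log(1/\zeta)<65$,
\begin{equation*}
I(Z;\hat Z\mid\Omega_j)\le I(T,u;X_j,J,\hat Z\mid\Omega_j)\le h_j+\tfrac32H\log(1/\zeta)+\tfrac12H\le100H.
\end{equation*}

\emph{Step 2: The next stage.} Lemma~\ref{lem:sub} with $k=40$ gives $\Omega_{j+1}$ and $\Pi$ such that $D=R_j-\Pi R_j$ satisfies
\begin{equation*}
I(T;\Omega_{j+1}\mid\Omega_j)+\E\rank\Pi\le2^{33}H,\qquad\E|D|^2\le\theta_{j+1}^2H.
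\end{equation*}
Put $M_{j+1}=\Pi R_j$ and $V_{j+1}=V_j+\mathrm{range}(\Pi)$. Form $B_{j+1}$ by adding to $B_j$ the indices of the rows of $D$ with norm above $\theta_{j+1}$. Then $\E|B_{j+1}|\le2H$. Split $D=O_{j+1}+R_{j+1}$ into its rows inside and outside $B_{j+1}$. Properties (a)--(d) hold at stage $j+1$.

\emph{Step 3: Summation.} Generate all observations independently of $(\xi,v)$ given $T$. Then $I(\xi;\Omega_j)\le H_j$, and $\E|Av|^2\le\E|A|^2$ for every matrix $A$ that is a function of $(T,\Omega_j)$. For a fixed orthogonal projection $Q$,
\begin{equation*}
\E e^{|Q\xi|^2/4}=\E e^{\ip{Qg}{\xi}/\sqrt2}\le\E e^{|Qg|^2/4}=2^{\rank Q/2}.
\end{equation*}
Let $Q_j$ project onto $V_j$. Apply the Donsker--Varadhan inequality to $|Q_j\xi|^2/4-\frac12(\log2)\dim V_j$, comparing the joint law of $(\xi,\Omega_j)$ with the product of its marginals. This gives $\E|Q_j\xi|^2\le6H_j$. By the Cauchy--Schwarz inequality,
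\begin{equation*}
\begin{split}
\E\ip{\xi}{M_jv}&\le(\E|Q_j\xi|^2\,\E|M_j|^2)^{1/2}\le\sqrt6\,\theta_jH_j/\rho,\\
\E\ip{\xi}{O_jv}&\le(\E|B_j|\,\E|O_j|^2)^{1/2}\le\theta_jH_j,\\
\E\ip{\xi}{R_jv}&\le\theta_j\sqrt{NH_j}.
\end{split}
\end{equation*}
The last bound tends to zero by Eq.~(\ref{eq:sum}), since $H_j\ge1$. Eqs.~(\ref{eq:decomp}) and~(\ref{eq:sum}) complete the proof.
\end{proof}

\subsection{An Aggregated Bound}
\label{sec:agg}
Theorem~\ref{thm:core} will contribute $\sqrt n$. The remaining cost arises because the predictor can choose, after seeing the signs, which outputs carry its weight. We measure this choice by relative entropy and pay for it by concentration, so that the two costs add.

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:main}]
Define the $1$-Lipschitz functions $\phi_{i,s}(t)=|t-\ip{s}{y_i}|-|\ip{s}{y_i}|$, which vanish at zero. Let $T=T(\sigma)$ attain the supremum in $\Rad_S(\mathbb L_p)$. Then
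\begin{equation}
\label{eq:loss}
N\Rad_S(\mathbb L_p)=\E_\sigma\int\sum_i\sigma_i\phi_{i,s}((Ts)_i)\,\mathsf P(ds).
\end{equation}
The integrand is at most $\sqrt N|Ts|$, so Eq.~(\ref{eq:size}) gives $\mathcal C_p\le2\sqrt N$. It remains to prove that Eq.~(\ref{eq:loss}) is at most $C(\sqrt n+\sqrt\kappa)b$.

Define the integer weight
\begin{equation*}
a=a_T(s)=1+\Big\lfloor\frac{|\Psi s|}{n}+\frac{|Ts|}{2b}\Big\rfloor .
\end{equation*}
By Eqs.~(\ref{eq:lewis}) and~(\ref{eq:size}), both fractions have mean at most one under $\mathsf P$, so $\int a\,d\mathsf P\le3$. Convexity and $\Phi(2t)\le4\Phi(t)$ give $\Phi(t+t')\le2\Phi(t)+2\Phi(t')$. Lemma~\ref{lem:rep} therefore yields $\int a\log a\,d\mathsf P\le4\kappa$.

Given $\sigma$, draw $s$ from the sub-probability measure $(a/3)\,d\mathsf P$ and set
\begin{equation*}
\mu=(s,a),\qquad v=\frac3a\Psi s,\qquad\phi_{i,\mu}(t)=\frac3a\phi_{i,s}\Big(\frac{at}3\Big).
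\end{equation*}
With the remaining probability, set $\mu=\ast$, $v=0$ and $\phi_{i,\mu}=0$. Put $X=Uv$. Then
\begin{equation*}
N\Rad_S(\mathbb L_p)=\E\sum_i\sigma_i\phi_{i,\mu}(X_i),\qquad|X|\le6b,\qquad
\E[vv^\top\mid T]=3\int\frac{\psi\psi^\top}{a}\,d\mathsf P\preceq3nI_n.
\end{equation*}
Any coupling of $X$ with a Rademacher vector $\xi$ extends to a coupling of $(T,v)$ with $\xi$. By Theorem~\ref{thm:core}, it satisfies $\E\ip{\xi}{X}\le C\sqrt n\,b$. Thus Eq.~(\ref{eq:kant}) provides a continuous $\chi$ on the ball of radius $6b$ with
\begin{equation}
\label{eq:pot}
\E\chi(X)+F_0\le C\sqrt n\,b,\qquad F_0=\E\sup_{|z|\le6b}\big[\ip{\sigma}{z}-\chi(z)\big].
\end{equation}
For each fixed value of $\mu$, the function
\begin{equation*}
F_\mu(\sigma)=\sup_{|z|\le6b}\Big[\sum_i\sigma_i\phi_{i,\mu}(z_i)-\chi(z)\Big]
\end{equation*}
is convex and $6b$-Lipschitz, and its mean is at most $F_0$ by Eq.~(\ref{eq:offset}). Hence $\log\E_\sigma e^{\lambda(F_\mu(\sigma)-F_0)}\le72\lambda^2b^2$ for $\lambda>0$.

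Let $\pi$ be the following law for $\mu$. With probability $1/2$ it equals $\ast$. Otherwise $s\sim\mathsf P$, and independently $a=k$ with probability $1/(k(k+1))$ for $k\ge1$. The density of $\mathrm{law}(\mu\mid\sigma)$ with respect to $\pi$ is at most $2$ at $\ast$, and at most $2a^2(a+1)/3\le2a^3$ elsewhere. Therefore
\begin{equation*}
\KL(\mathrm{law}(\mu\mid\sigma)\|\pi)\le\log2+\int a\log a\,d\mathsf P\le5\kappa.
\end{equation*}
Apply the Donsker--Varadhan inequality to the joint law of $(\sigma,\mu)$, with the product of the uniform law and $\pi$ as reference. It gives $\lambda(\E F_\mu(\sigma)-F_0)\le5\kappa+72\lambda^2b^2$. Choosing $\lambda=\sqrt\kappa/b$ and using Eq.~(\ref{eq:pot}), we conclude that
\begin{equation*}
N\Rad_S(\mathbb L_p)\le\E\chi(X)+\E F_\mu(\sigma)\le C(\sqrt n+\sqrt\kappa)\,b.\qedhere
\end{equation*}
\end{proof}

\section{Lower Bounds and the Estimation Error}
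\label{sec:low}
\subsection{Matching Examples}
We use two families $\F=\{f_w:w\in\{\pm1\}^k\}$ on $\R^k$. Outputs that are not mentioned are zero.
\begin{itemize}
\item \emph{Wide family.} Let $k\le\min\{n,q\}$ be a power of two, and let $\mathsf H$ be a $k\times k$ Hadamard matrix. Put $f_w(x)=\mathsf H\,\mathrm{diag}(w)\,\mathrm{ReLU}(x)$ and $y^{(j)}=\mathsf He_j$.
\item \emph{Narrow family.} Let $1\le k\le\log_2q$, and index $2^k$ outputs by $z\in\{\pm1\}^k$. Put $f_w(x)=e_w\,\mathrm{ReLU}(\mathbf 1^\top x)$ and $y^{(j)}=(z_j)_{z}$. This family has a single hidden unit.
\end{itemize}
Suppose that $m$ inputs of a sample are basis vectors and the others are zero. Let $t_j$ be the sum of the $\sigma_i$ with $x_i=e_j$. For $p\le2$, we have $\|\mathsf H\,\mathrm{diag}(w)t\|_p\le k^{1/p}|t|$. Therefore
\begin{equation}
\label{eq:exR}
N\Rad_{S,p}(\F)\le k^{1/p}\sqrt m\quad\text{(wide)},\qquad N\Rad_{S,p}(\F)\le\sqrt m\quad\text{(narrow)}.
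\end{equation}

\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm:main}]
Let $p\le2$ and $k\le N$. Use the samples $(e_j,\lambda y^{(j)})$ for $j\in[k]$, and $N-k$ copies of $(0,0)$. The vector $y^{(j)}$ has entries $\pm1$ on all outputs in use. Differentiating the norm gives
\begin{equation*}
\lim_{\lambda\to\infty}\Big(\|f_w(e_j)-\lambda y^{(j)}\|_p-\lambda\|y^{(j)}\|_p\Big)=-A_pw_j,
\end{equation*}
where $A_p=k^{1/p}$ for the wide family and $A_p=2^{-k/p^*}$ for the narrow family. Hence $N\Rad_S(\mathbb L_p)\to kA_p$.

By Eq.~(\ref{eq:exR}), the wide family gives $\mathcal C_p\ge\sqrt{k_1}$, where $k_1$ is the largest power of two not exceeding $\min\{n,q,N\}$. The narrow family gives $\mathcal C_p\ge\sqrt{k_2}/2$, where $k_2=\lfloor\min\{N,p^*,\log_2q\}\rfloor$; this is trivial if $k_2=0$. Since $\Gamma\le2k_1+k_2+1$, the lower bound in Eq.~(\ref{eq:main}) follows.

For $p>2$, take $f_w(x)=w\,\mathrm{ReLU}(\mathbf 1^\top x)$ with $w\in\{\pm1\}^q$, and the $q$ samples $(e_j,\lambda e_j)$. Then $\|w-\lambda e_j\|_p-\lambda\to-w_j$, so $N\Rad_S(\mathbb L_p)\to q$, whereas $N\Rad_{S,p}(\F)\le q^{1/p}\sqrt q$.

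Closing any of these families under sign changes of the outputs preserves its width and $\Rad_{S,p}(\F)$, and cannot decrease $\Rad_S(\mathbb L_p)$.
\end{proof}

\vspace{2mm}
\noindent\textbf{Remark 1:} Particular families can have a smaller constant. Suppose that all outputs range over one scalar family, and that $\F$ contains $(f_1,\dots,f_1)$ for each member $f_1$ of it. Then contraction of each output proves Eq.~(\ref{eq:qi}) as stated. This covers the separate constraints on the rows of the top layer in~\cite[Theorem 3]{qi}. Theorem~\ref{thm:main} measures the cost of allowing joint constraints on those rows.

\vspace{2mm}
\noindent\textbf{Remark 2:} Lipschitz continuity, which is the only property of MAE used to derive Eq.~(\ref{eq:qi}) in~\cite{qi}, cannot give a logarithmic dependence on $q$. By the Gilbert--Varshamov bound, there are $k\ge cq$ and vectors $z_w\in\{\pm1\}^q$, $w\in\{\pm1\}^k$, at mutual $L_1$ distance at least $q/2$. Each map $z_w\mapsto qw_i/4$, $i\in[k]$, extends to a $1$-Lipschitz loss for the $L_1$ norm. The constant predictors $z_w$ have top width one. On $k$ samples with these losses, the ratio of the two complexities is at least $(kq/4)/(q\sqrt k)\ge c\sqrt q$.

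\subsection{A Sharp Bound for the Estimation Error}
Let $\mathcal L(f)=\E\|f(x)-y\|_1$, and let $\hat{\mathcal L}$ be its empirical version on an i.i.d.\ sample $S$. We assume that $\mathcal L$ is finite on $\F$ and that the suprema below are measurable.

\begin{prop}
Let $\Gamma$ be as in Eq.~(\ref{eq:main}) with $p=1$. If $\F$ has top width $n$ and $\hat f\in\F$ minimizes $\hat{\mathcal L}$ to within $\epsilon$, then
\begin{equation}
\label{eq:est}
\E\mathcal L(\hat f)\le\inf_{f\in\F}\mathcal L(f)+C\sqrt\Gamma\;\E\Rad_{S,1}(\F)+\epsilon.
\end{equation}
Conversely, let $N\ge\min\{n,q\}+\log_2q$. There is a family $\F$ of top width $n$ such that every learning rule $\hat f$ with values in $\F$ satisfies
\begin{equation*}
\E\mathcal L(\hat f)-\inf_{f\in\F}\mathcal L(f)\ge c\sqrt\Gamma\;\E\Rad_{S,1}(\F)>0
\end{equation*}
for some distribution of $(x,y)$.
\end{prop}

\begin{proof}
The expected excess loss is at most $\E\sup_f(\mathcal L(f)-\hat{\mathcal L}(f))+\epsilon$. Symmetrization bounds the first term by $2\E\Rad_S(\mathbb L_1)$, and Theorem~\ref{thm:main} gives Eq.~(\ref{eq:est}).

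For the converse, we use Assouad's method~\cite{tsybakov}. Take whichever of the two families allows the larger $k$, so that $c\Gamma\le k\le N$. In both families, $\|f_w(e_j)-ty^{(j)}\|_1=\|y^{(j)}\|_1-A_1tw_j$ for $t=\pm1$. Let $\tau=\frac13\sqrt{k/N}$, and choose $w^*\in\{\pm1\}^k$ uniformly. Draw $x=e_j$ uniformly and $y=ty^{(j)}$, where the sign $t$ has mean $\tau w_j^*$. The excess loss of $f_w$ is then $2\tau A_1$ times the fraction of indices with $w_j\ne w_j^*$.

If one entry of $w^*$ is changed, the relative entropy between the two sample laws is $\frac Nk\tau\log\frac{1+\tau}{1-\tau}\le\frac13$. By Pinsker's inequality, their total variation distance is below $1/2$. Any rule therefore errs on each entry with probability at least $1/4$. For some $w^*$, its expected excess loss is at least $A_1\sqrt k/(6\sqrt N)$. Finally, $0<\Rad_{S,1}(\F)\le A_1/\sqrt N$ by Eq.~(\ref{eq:exR}).
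\end{proof}

\section{Conclusion}
\label{sec:con}
We have determined how far the contraction step in the MAE analysis of~\cite{qi} can be carried. With one sign per sample, its best constant has order $\sqrt{\min\{N,n+\log q\}}$ for $n\le q$. The same factor is necessary in the bound on the estimation error, whichever rule selects the predictor from the family. Among $L_p$ errors, the dependence on the output dimension is logarithmic at $p=1$, disappears for each fixed $1<p\le2$, and is at least a power of $q$ for $p>2$. The absolute constant in our upper bound is very large, so the theorem identifies an order of growth and is not a numerical estimate. A small constant and the exact order for $p>2$ remain open.

\appendices
\section{}
\begin{proof}[Proof of Lemma~\ref{lem:rep}]
Suppose that $\E|\ip{s}{y}|=\|y\|_p$ for all $y$. Then
\begin{equation*}
|As|=\sqrt{\pi/2}\,\E_g|\ip{s}{A^\top g}|,\qquad\sqrt{\pi/2}\,\E_g\|A^\top g\|_p=\E|As|.
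\end{equation*}
As $\Phi$ is convex and increasing, it suffices to bound $\E\Phi(|\ip{s}{y}|)$ when $\|y\|_p=1$.

For $p=1$, let $s=qe_m$ with $m$ uniform in $[q]$. Then $|\ip{s}{y}|$ has mean one and is at most $q$, so $\E\Phi(|\ip{s}{y}|)\le2\log(1+q)$.

For $1<p\le2$, let $\gamma$ have characteristic function $e^{-|t|^p}$, and let the entries of $s$ be independent copies of $\gamma/\E|\gamma|$. Then $\ip{s}{y}$ has the law of $\|y\|_ps_1$. For $1\le r\le3/2$ with $r<p$,
\begin{equation*}
\E|\gamma|^r=\frac{\int_0^\infty(1-e^{-t^p})t^{-r-1}dt}{\int_0^\infty(1-\cos t)t^{-r-1}dt}\in\Big[\frac c{p-r},\frac C{p-r}\Big].
\end{equation*}
With $r=(1+p)/2$, this gives $\E|s_1|^r\le C(p-1)^{r-1}\le C$. Jensen's inequality under the density $(1+|s_1|)/2$ yields
\begin{equation*}
\E\Phi(|s_1|)\le\frac2{r-1}\log\frac{\E(1+|s_1|)^r}{2}\le Cp^*.
\end{equation*}
Alternatively, reweight the law of $s$ by the density $\|s\|_1/q$ and use $\tilde s=qs/\|s\|_1$. This vector also represents the $L_p$ norm, and $|\ip{\tilde s}{y}|\le q\|y\|_p$, which gives the bound $2\log(1+q)$. We take the better of the two representations.
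\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:clip}]
Let $\omega=\psi/|\psi|$ and $d\nu=|\psi|\,d\mathsf P$, so that $\int\omega\omega^\top d\nu=I_n$. Let $[t]_\ell$ be $t$ clipped to $[-\ell,\ell]$, and put
\begin{equation*}
\bar u=\int[\ip{\omega}{u}]_\ell\,\omega\,d\nu.
\end{equation*}
Then $U\bar u=Tz$ with $z=\int[\ip{\omega}{u}]_\ell\,s\,d\mathsf P$. Since $|\ip{z}{y}|\le\ell\|y\|_p$ for all $y$, we have $U\bar u\in\ell K$.

Expand the odd function $t-[t]_\ell$ in orthonormal Hermite polynomials, with coefficients $a_k$, $k\ge1$. Choose $\ell$ so that $\sum_ka_k^2=\E(|u_1|-\ell)_+^2\le\zeta$. For unit vectors $\omega$ and $\omega'$, the $k$-th polynomials of $\ip{\omega}{u}$ and $\ip{\omega'}{u}$ have covariance $\ip{\omega}{\omega'}^k$, and polynomials of different degrees are uncorrelated. Since $u=\int\ip{\omega}{u}\omega\,d\nu$, it follows that
\begin{equation*}
\E\ip{v}{u-\bar u}^2=\sum_{k\ge1}a_k^2\,\Big|\int\ip{v}{\omega}\,\omega^{\otimes k}d\nu\Big|^2\qquad(v\in\R^n).
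\end{equation*}
View a tensor $A$ of order $k$ with $|A|=1$ as an $n^{k-1}\times n$ matrix. Then $\int\ip{A}{\omega^{\otimes k}}^2d\nu\le\int|A\omega|^2d\nu=1$. By the Cauchy--Schwarz inequality, each integral in the display has norm at most $|v|$. The sum is thus at most $\zeta|v|^2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:desc}]
Apply the Bernoulli theorem to $\ell K$. We may take $K_1$ to be an $L_1$ ball of radius $C\ell b$, and $K_2$ to be compact and convex with $w=\E\sup_{z\in K_2}\ip{g}{z}\le C\ell b$. Write $X=X'+X''$, where $X''$ is the point of least Euclidean norm in $K_2\cap(X-K_1)$. Let $e(r)$ be the minimum mean squared error for estimating $X''$ from $rX''+g$, and let $\iota(r)=I(X'';rX''+g)$.

Following the argument in~\cite{zadik}, consider
\begin{equation*}
F(r)=\max_{z\in K_2}\Big[\ip{g}{z-X''}-\frac r2|z-X''|^2\Big].
\end{equation*}
This function is convex and non-negative, and $\E F(0)=w$. For $r>0$, the maximizer $z_r$ is the projection of $X''+g/r$ onto $K_2$, and $F'(r)=-\frac12|z_r-X''|^2$. Since $z_r$ is a function of $rX''+g$, we have $e(r)\le-2\E F'(r)$. The I-MMSE formula and Fubini's theorem give
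\begin{equation*}
\int_0^\infty\frac{\iota(r)}{r^2}\,dr=\int_0^\infty e(r)\,dr\le2w.
\end{equation*}
Put $r_j=1/\theta_j$ and $X_j=\E[X''\mid r_jX''+g]$. Integrating the first integrand over $[r_j,2r_j]$ and the second over $[r_j/2,r_j]$, we obtain by monotonicity
\begin{equation*}
\sum_j\theta_j\iota(r_j)\le4w,\qquad\sum_je(r_j)/\theta_j\le4w.
\end{equation*}
For every real $t$, summing two geometric series gives $\sum_j\theta_j\min\{t^2/\theta_j^2,1\}\le4|t|$. Finally,
\begin{equation*}
h_j\le\iota(r_j)+\frac{2e(r_j)}{\theta_j^2}+2\,\E\sum_i\min\Big\{\frac{(X_i')^2}{\theta_j^2},1\Big\}.
\end{equation*}
Hence $\sum_j\theta_jh_j\le12w+8\E\|X'\|_1\le C\ell b$.
\end{proof}

\end{document}
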